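# TRUTHFUL AUCTIONS WITH SUPERMODULAR UTILITY FUNCTIONS OF BOUNDED DEGREE: A CONSTANT RATIO, AND NEAR-OPTIMALITY WITH CONSTANT SUPPLY

Claude

*Autonomous unpublished manuscript*

**Abstract** Shioura and Suzuki gave a 0.5-approximation algorithm for the optimal allocation problem with monotone supermodular quadratic utility functions. We show that a constant ratio remains attainable when the utility functions are private and bidders may lie. For utility functions of degree $k$ with nonnegative coefficients, we give a randomized, universally truthful, polynomial-time mechanism with ratio $\Omega(1/(k\log 2k))$, independent of the numbers of items and bidders. This answers a question of Abraham, Babaioff, Dughmi, and Roughgarden up to a factor $O(\log 2k)$. If each item has at least $c\,\varepsilon^{-5}\log^2 2k$ copies, where $c$ is an absolute constant, and each bidder wants at most one copy of each item, the same method achieves ratio $1-\varepsilon$. Both results extend, with $k=d^2$, to all monotone supermodular functions of degree $d$. The mechanisms use posted prices, need no prior distribution, and work online when a known number of bidders arrive in random order.

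**Keywords:** Combinatorial optimization, allocation problem, supermodular function, combinatorial auction, truthful mechanism, posted price

## 1. Introduction

An allocation algorithm can serve as an auction only if bidders are willing to supply its input honestly. The Vickrey–Clarke–Groves payments achieve this for an exact algorithm, but they generally fail for an approximation algorithm. This paper asks how much efficiency must be given up for truthfulness when items are complements and utility functions have low degree.

Let $V$ be a set of $n$ items. There are $m$ bidders, and bidder $i$ has a monotone utility function $f_i:2^V\to\mathbb R_+$ with $f_i(\emptyset)=0$. Each item comes in $B$ copies. We consider the problem

$$\text{Maximize }\sum_{i=1}^m f_i(S_i)\quad\text{subject to}\quad S_1,\dots,S_m\subseteq V,\quad |\{i\mid v\in S_i\}|\le B\quad(v\in V).$$

The objective value is called the *welfare*, and its maximum is denoted by OPT. The case $B=1$ is the usual optimal allocation problem.

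A utility function has *degree* at most $d$ if it can be written as

$$f(X)=\sum_{T\subseteq X,\ 1\le |T|\le d}a(T)\qquad(X\subseteq V).\tag{1.1}$$

This bidding language was introduced in [4, 5], and $d=2$ gives the quadratic functions. A function $f$ is *supermodular* if the marginal value $f(X\cup\{v\})-f(X)$ is nondecreasing in $X\subseteq V\setminus\{v\}$. For an integer $k\ge1$, we call $f$ *$k$-self-bounding* if

$$\sum_{v\in X}\{f(X)-f(X\setminus\{v\})\}\le kf(X)\qquad(X\subseteq V).\tag{1.2}$$

Bounded degree enters our proofs only through this inequality.

A *mechanism* computes an allocation and payments from reported utility functions. A randomized mechanism is *universally truthful* if, for every outcome of its random choices and all reports of the others, each bidder maximizes her utility minus her payment by reporting honestly. It has *ratio* $\rho$ if its expected welfare is at least $\rho\cdot\mathrm{OPT}$ on every instance.

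Our mechanisms are *posted-price mechanisms* that visit the bidders once, in uniformly random order. Some bidders are only questioned, and they receive nothing and pay nothing. The others choose a best bundle at item prices determined before their turn.

### 1.1. Previous results

We first recall the case $B=1$. Shioura and Suzuki [19] obtained ratio 0.5 for supermodular quadratic functions by LP rounding, without considering incentives. Abraham et al. [1] obtained ratio $1/k$ for degree $k$ with nonnegative coefficients. This class contains $k$-set packing, so for large $k$ no polynomial-time algorithm has a ratio better than $O(1/k)$ unless NP $\subseteq$ BPP [17].

Abraham et al. asked whether truthful mechanisms can do as well as algorithms. For fixed $k$, they gave a mechanism with ratio $\Omega(1/\log^k n)$ under the weaker requirement of truthfulness in expectation. They also obtained ratio $1-\varepsilon$ for quadratic functions supported on a known graph that excludes a fixed minor. Posted prices give ratio $\Omega(1/k)$ if the utility functions are drawn independently from known distributions [10]. With no such assumption, the ratio $\Omega(1/\sqrt n)$ is available for general utility functions with demand queries [6].

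More is known for substitutes. Monotone submodular quadratic functions are coverage functions, for which ratio $1-1/e$ is attainable truthfully in expectation [7]. For general submodular functions with demand queries, the price-learning mechanisms of [3, 18] lose a power of $\log\log n$.

With many copies, ratio $1-\varepsilon$ is attainable truthfully in expectation by the method of Lavi and Swamy [16]. Kesselheim et al. [14] give an incentive compatible counterpart for packing LPs in random order. Both mechanisms need a supply that grows like $\log n$.

### 1.2. Our results

Suppose that all utility functions are monotone, supermodular, and $k$-self-bounding, that they are given by value oracles, and that $k$ and $m$ are known. We construct universally truthful polynomial-time posted-price mechanisms with

- ratio $\Omega(1/(k\log 2k))$ for $B=1$ (Theorem 5.1);
- ratio $1-\varepsilon$ for $B\ge c\,\varepsilon^{-5}\log^2 2k$, where $c$ is an absolute constant (Theorem 5.2).

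Table 1 lists the consequences for functions of the form (1.1). To our knowledge, no truthful polynomial-time guarantee of either kind that is independent of $n$ and $m$ was known, even for quadratic functions. The absolute constants are far from practical, and we have not tried to optimize them.

**Table 1: Guarantees for monotone utility functions**

| type of utility function | ratio in [1], $B=1$ | our ratio, $B=1$ | supply for ratio $1-\varepsilon$ |
|---|---|---|---|
| supermodular, quadratic | $\Omega(1/\log^2 n)$ | $\Omega(1)$ | $O(\varepsilon^{-5})$ |
| degree $k$, coefficients $\ge0$ | $\Omega(1/\log^k n)$ | $\Omega(1/(k\log 2k))$ | $O(\varepsilon^{-5}\log^2 2k)$ |
| supermodular, degree $d$ | – | $\Omega(1/(d^2\log 2d))$ | $O(\varepsilon^{-5}\log^2 2d)$ |

The main obstacle is that market-clearing prices may leave bidders almost no surplus, a phenomenon familiar from money burning [13]. A bidder with complements may then abandon her whole bundle because a tiny part of it is missing. Lowering the prices attracts low-value bidders, who take items needed by valuable bidders not yet seen.

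We therefore serve only the demand that survives a small random increase of the prices. The supply for the remaining demand is passed to recursive calls, which learn prices again with higher accuracy. At depth $j$, the welfare collected plus the LP value passed down accounts for the LP value received, up to a relative error proportional to $2^{-j}$. These errors are summable, so the depth of the recursion does not appear in the ratio.

Several ingredients have earlier sources. Multiplicative price updates are used in online auctions [15] and random-order LPs [2, 12]. Dütting et al. [8] use a second sample to set base prices, together with a martingale argument, in a non-truthful algorithm. What is new here is the division of demand between two nearby price vectors and the recursion built on it.

Section 2 collects properties of supermodular functions. Section 3 describes the recursive procedure, and Section 4 analyzes its welfare. Section 5 derives the two mechanisms.

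## 2. Properties of Supermodular Utility Functions

We write $p(X)=\sum_{v\in X}p(v)$ for a vector $p$, and $y_+=\max\{y,0\}$.

**Lemma 2.1.** *Let $f$ be a monotone function of the form (1.1).*

(i) *If all coefficients are nonnegative, then $f$ is supermodular and $d$-self-bounding.*

(ii) *For arbitrary coefficients, $f$ is $d^2$-self-bounding.*

*Proof.* In (i), each term is supermodular, and the left side of (1.2) equals $\sum_{T\subseteq X}|T|a(T)$.

For (ii), let $\varphi(t)$ be the expected value of $f$ on a random subset of $X$ that contains each element independently with probability $t$. This polynomial has degree at most $d$ and maps $[0,1]$ into $[0,f(X)]$. Markov's inequality for polynomials gives $\varphi'(1)\le d^2f(X)$, and $\varphi'(1)$ is the left side of (1.2). □

The argument for (ii) is standard (cf. [9]). Monotone supermodular quadratic functions have nonnegative coefficients [19, Theorem 2.2], so they are 2-self-bounding.

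From now on, every $f_i$ is monotone, supermodular, and $k$-self-bounding. We may assume $k\le n$. Removing items one at a time and using supermodularity gives

$$f_i(X\setminus Z)\ge f_i(X)-\sum_{v\in X\cap Z}\{f_i(X)-f_i(X\setminus\{v\})\}.\tag{2.1}$$

For $p\in\mathbb R_+^V$ and $R\subseteq V$, define the *surplus*

$$U_i(p,R)=\max_{X\subseteq R}\{f_i(X)-p(X)\}.$$

The maximizers are closed under intersection. The smallest one is the *demand* $D_i(p,R)$, and it can be computed in polynomial time by submodular function minimization [11]. With $D=D_i(p,R)$, the *bid vector* $b_i(p,R)$ has the entries $f_i(D)-f_i(D\setminus\{v\})$ for $v\in V$. It vanishes outside $D$.

**Lemma 2.2.** *Let $D=D_i(p,R)$ and $b=b_i(p,R)$.*

(i) *We have $b(v)>p(v)$ for $v\in D$. Moreover, $p(D)\le f_i(D)$ and $b(V)\le kf_i(D)$.*

(ii) (cf. [20]) *If $p'\ge p$ and $R'\subseteq R$, then $D_i(p',R')\subseteq D$ and $b_i(p',R')\le b$.*

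(iii) *For all $u\in\mathbb R_+^V$ and $Z\subseteq V$, some $X\subseteq D\setminus Z$ satisfies*
$$f_i(X)-u(X)\ge f_i(D)-b(Z)-\sum_{v\in V}\min\{b(v),u(v)\}.$$

*Proof.* Statement (i) follows from the minimality of $D$, the nonnegativity of the surplus, and (1.2).

For (ii), put $D'=D_i(p',R')$ and $F=f_i-p$. Supermodularity gives
$$F(D\cap D')-F(D')\ge F(D)-F(D\cup D')\ge0.$$
Hence $D\cap D'$ is also optimal at prices $p'$, and so $D'\subseteq D$. The comparison of bids follows from supermodularity.

For (iii), take $X=\{v\in D\setminus Z\mid u(v)<b(v)\}$ and apply (2.1). □

We use the following LP relaxation in the analysis only. Let $P$ be a set of bidders, $R\subseteq V$, and $r\in\mathbb R_+^V$. A *plan* gives each $i\in P$ a random set $S_i\subseteq R$ such that

$$\frac1{|P|}\sum_{i\in P}\Pr[v\in S_i]\le r(v)\qquad(v\in V).$$

Let $\Phi(P,R,r)$ be the maximum of $|P|^{-1}\sum_{i\in P}\mathbb E f_i(S_i)$ over all plans. By LP duality,

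$$\Phi(P,R,r)=\min_{u\ge0}\Big\{\frac1{|P|}\sum_{i\in P}U_i(u,R)+r\cdot u\Big\}.\tag{2.2}$$

**Lemma 2.3.** *Let $P'$ be a uniformly random subset of $P$ of a fixed size at least $(1-\delta)|P|$. Let $R'\subseteq R$ be random, possibly dependent on $P'$, with $\Pr[v\notin R']\le\delta/k$ for all $v\in R$. Then*
$$\mathbb E\,\Phi(P',R',r)\ge(1-2\delta)\Phi(P,R,r).$$

*Proof.* Take an optimal plan $(S_i)$ for $(P,R,r)$, independent of $(P',R')$. Give $i\in P'$ the set $S_i\cap R'$ with probability $|P'|/|P|$, and the empty set otherwise. This is a plan for $(P',R',r)$. Its expected value is $|P|^{-1}\,\mathbb E\sum_{i\in P'}f_i(S_i\cap R')$.

The omitted bidders cost at most a $\delta$ fraction of $\Phi(P,R,r)$. By (2.1) and (1.2), so do the omitted items. □

We also need a tail bound whose error is proportional to the mean. This allows us to sum it over all items and all bid levels.

**Lemma 2.4.** *Let $X_1,\dots,X_L$ be $\{0,1\}$-valued random variables adapted to a filtration $(\mathcal F_t)$. Put $\nu=\sum_tX_t$ and $\mu=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$. If $0<\delta\le1/2$ and $\delta s\ge4$, then*
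$$\mathbb E(\mu-(1+\delta)\nu-s)_+\le e^{-\delta s/2}\,\mathbb E\mu .$$

*Proof.* Put $\kappa=\delta/(1+\delta)$ and $Y=\mu-(1+\delta)\nu$. Since $1-e^{-\delta}\ge\kappa$, we have
$$\mathbb E[e^{-\delta X_t}\mid\mathcal F_{t-1}]\le\exp(-\kappa\,\mathbb E[X_t\mid\mathcal F_{t-1}]).$$
Thus $\mathbb Ee^{\kappa Y}\le1$. Also, $\mathbb EY=-\delta\,\mathbb E\mu$.

We have $\kappa s\ge2$, and $e^y-1-y\ge e^y/2$ for $y\ge2$. Therefore
$$(Y-s)_+\le\frac2\kappa e^{-\kappa s}(e^{\kappa Y}-1-\kappa Y).$$
The expectation of the right side is at most $2\delta e^{-\kappa s}\,\mathbb E\mu\le e^{-\delta s/2}\,\mathbb E\mu$. □

## 3. A Recursive Posted-Price Procedure

### 3.1. Description

We add dummy bidders with utility zero so that there are $N\ge m$ bidders, and read them in uniformly random order. If the real bidders arrive online in random order, we insert the dummies at random positions.

The procedure has parameters $\delta_0,N,L_0,H_0$, where $\delta_0\le2^{-15}$ is a power of $1/2$. Put

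$$\Lambda=\lceil\log_2 2k\rceil,\qquad\alpha_0=1/256,\qquad\alpha_1=255/256,$$

and let $J$ be the smallest integer with $256^J\ge2m/\delta_0$. For $0\le j\le J$, define

$$\delta_j=2^{-j}\delta_0,\qquad L_j=2^{-5j}L_0,\qquad H_j=2^{-12j}H_0,$$
$$C_j=\Lambda/\delta_j^3,\qquad s_j=\delta_jC_j,\qquad\gamma_j=(\delta_j/k)^8,\qquad h_j=H_jC_j/L_j=16^{-j}h_0.$$

A call of depth $j$ works with accuracy $\delta_j$ and samples of size $L_j$. Together with its descendants, it makes offers to at most $H_j$ bidders, and $h_j$ is its scale of supply. We set

$$\Delta_j=\begin{cases}0&(h_j\le\delta_j^3/k),\\ \delta_0^{-1}\lceil\log_2(k/\delta_j^3)\rceil&(\text{otherwise}).\end{cases}$$

The parameters are required to satisfy

$$L_j,H_j\in\mathbb Z,\quad L_j\ge3C_j\quad(0\le j\le J),\qquad4L_0+H_0\le\delta_0N/2.\tag{3.1}$$

Since $1+\ln k\le\Lambda\le2k$ and $\delta_j\le2^{-15}$, we have

$$\ln(1/\gamma_j)\le\Lambda/(8\delta_j).\tag{3.2}$$

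A bidder who receives an offer is a *buyer*. Each buyer is assigned an *allowance* $\omega(v)$ for every item $v$, which is an intended bound on her probability of buying $v$. At any moment, the *overdraft* of $v$ in a call is

$$(\text{copies of }v\text{ sold})-(1+\delta_0)(\text{sum of the allowances for }v),$$

counted over the buyers served so far by this call and its descendants. For a call of depth $j$ with item set $R$, an item $v\in R$ is *open* if this overdraft is at most $\Delta_j$, and *closed* otherwise.

We omit the index $j$ when discussing a single call.

**Procedure** $\mathtt{sell}(j,R,x)$, where $R\subseteq V$ and $x\in[0,2]^V$.

**Step 0.** If $j=J$, return. Otherwise, put $r=xC/L$, $p_1=0$, and
$$I=\{1+l\delta^2\mid l=0,1,\dots,1/\delta-1\}.$$

**Step 1 (learning).** For $t=1,\dots,L$, question the next bidder $i_t$ and draw $\lambda_t\in I$ uniformly. Let $D_t^0,b_t^0$ be her demand and bid vector at $(p_t,R)$, and let $D_t^1,b_t^1$ be those at $(\lambda_tp_t,R)$. Put
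$$z_t(v)=\alpha_0\mathbf 1[v\in D_t^0]+\alpha_1\mathbf 1[v\in D_t^1],$$
$$p_{t+1}(v)=p_t(v)\{1+\delta(z_t(v)-r(v))\}+\gamma b_t^0(v).\tag{3.3}$$
After these $L$ steps, define for $\sigma\in\{0,1\}$ and $\theta\ge0$
$$b^*(v)=\max_tb_t^0(v),\qquad\nu^\sigma(v,\theta)=|\{t\mid b_t^\sigma(v)>\theta\}|,$$
$$c^\sigma(v)=(1+\delta)\,\nu^\sigma(v,\gamma b^*(v))+s,\qquad\ell(v)=\lceil c^1(v)\rceil+10s.$$

**Step 2 (reserve prices).** A *ticket* is a fresh uniformly random pair $(t,\lambda)\in\{1,\dots,L\}\times I$. The *ticket bid* of a bidder $i$ holding it is $b_i(\lambda p_t,R)$. Question the next $L$ bidders, each with her own ticket. Let $q(v)$ be the $\ell(v)$-th largest of their ticket bids on $v$.

**Step 3 (sale).** The next $\alpha_1H$ bidders are buyers, with allowances $\omega(v)=(\ell(v)+4s)/L$. Each in turn draws a ticket $(t,\lambda)$ and is offered the currently open items at prices
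$$\max\{\lambda p_t(v),q(v)\}.$$
She receives her demand and pays for it.

**Step 4 (recursion).** Put $x'=\alpha_0c^0/C$. Call $\mathtt{sell}(j+1,R',x')$ sixteen times in succession, where $R'$ is each time the set of currently open items.

A *run* is an execution of $\mathtt{sell}(0,V,\mathbf 1)$. By induction, a call of depth $j$ and its descendants read at most $4L_j+H_j$ bidders, at positions fixed in advance. By (3.1), at least $N/2$ bidders always remain unread. Consequently,

$$\text{during a call, the number of unread bidders varies by a factor of at most }1+\delta.\tag{3.4}$$

The role of a bidder depends only on her position, and her offer depends only on earlier reports and random choices. Hence a run is universally truthful, and an honest bidder never pays more than her utility.

If $N$ is polynomially bounded, a run takes polynomial time. Indeed, each bidder requires at most two demand computations, and each price arises from at most $N$ updates of the form (3.3).

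### 3.2. The number of copies sold

The bounds in this subsection hold for every outcome of the random choices.

**Lemma 3.1.** *For $0<\theta\le\gamma b^*(v)$,*
$$\alpha_0\nu^0(v,\theta)+\alpha_1\nu^1(v,\theta)\le x(v)C+7s+\frac2\delta\ln\frac{\gamma b^*(v)}\theta.\tag{3.5}$$
*Moreover, for every $v\in V$,*
$$\alpha_0c^0(v)+\alpha_1(\ell(v)+4s)\le(x(v)+27\delta)C.\tag{3.6}$$

*Proof.* We omit $v$. Let $t_0$ and $t_1$ be the first and last steps with $b_t^0>\theta$. Since $b_t^1\le b_t^0$, the left side of (3.5) is at most $2+Z$, where $Z=\sum_{t_0<t<t_1}z_t$. We may assume $t_0<t_1$.

Since $z_t,r\in[0,1]$, the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ gives
$$\ln\{1+\delta(z_t-r)\}\ge\delta(1-\delta)z_t-\delta(1+\delta)r.$$
We have $p_{t_0+1}\ge\gamma\theta$, and $p_{t_1}<b^*$ by Lemma 2.2 (i). As $Lr=xC$,
$$b^*>\gamma\theta\exp\{\delta(1-\delta)Z-\delta(1+\delta)xC\}.$$
It follows that
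$$Z\le(1+3\delta)xC+\frac4\delta\ln\frac1\gamma+\frac2\delta\ln\frac{\gamma b^*}\theta.$$
Here $3\delta xC\le6s$, and $2+(4/\delta)\ln(1/\gamma)\le s$ by (3.2). This proves (3.5).

Taking $\theta=\gamma b^*$ gives
$$\alpha_0c^0+\alpha_1c^1\le(1+\delta)(xC+7s)+s\le xC+11s,$$
which also holds if $b^*=0$. Now (3.6) follows from $\ell+4s\le c^1+15s$. □

By (3.6), $x'(v)\le x(v)+27\delta_j$. Hence every call in a run satisfies
$$x(v)+54\delta_j\le1+54\delta_0\le2.$$
Also, (3.6) gives $\ell(v)+4s\le3C\le L$. Thus the procedure is well defined.

**Lemma 3.2.** *In a call of depth $j$ and its descendants, the allowances for any item sum to at most $(1+54\delta_0)h_j$. The number of copies of any item sold in a run is at most*
$$(1+\delta_0)(1+54\delta_0)h_0+1+\sum_{j<J}\Delta_j.\tag{3.7}$$

*Proof.* We show by backward induction that the allowances for $v$ sum to at most $(x(v)+54\delta_j)h_j$. Step 3 contributes $\alpha_1(\ell(v)+4s)h_j/C$. The recursive calls contribute at most
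$$16(x'(v)+54\delta_{j+1})h_{j+1}=(x'(v)+27\delta_j)h_j.$$
Adding these and using (3.6) completes the induction.

Next, the overdraft of $v$ in a call of depth $j$ never exceeds $1+\sum_{j\le l<J}\Delta_l$. It can increase only during a sale or a recursive call that starts with $v$ open, that is, with overdraft at most $\Delta_j$. A sale adds at most 1. By induction, a recursive call adds at most $1+\sum_{j<l<J}\Delta_l$. Taking $j=0$ gives (3.7). □

## 4. Analysis of the Welfare

Until the end of Section 4.3, we fix a call of depth $j<J$ and condition on everything before it. Let $\mathcal F_t$ be the history through learning step $t$. Let $P_t$ be the set of bidders unread before that step, so that $P_{L+1}$ is the set unread after Step 1. We omit $R$ from $U_i$, $D_i$, and $b_i$. Define

$$w=\frac1L\sum_{t=1}^L\mathbb E f_{i_t}(D_t^0),\qquad g=\frac1L\sum_{t=1}^L\mathbb E\big[U_{i_t}(p_t)+p_t(D_t^1)\big].$$

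We show that the LP value of the call is at most about $\alpha_0w+\alpha_1g$. We then show that each buyer in Step 3 obtains about $g$, and that each recursive call has LP value at least about $w$.

### 4.1. Learned prices

**Lemma 4.1.** $(1-2\delta)\Phi(P_1,R,r)\le\alpha_0w+\alpha_1g+\delta w$.

*Proof.* Given $\mathcal F_{t-1}$, the vector $p_t$ is fixed and $i_t$ is uniform in $P_t$. By Lemma 2.3 and (2.2),
$$(1-2\delta)\Phi(P_1,R,r)\le\mathbb E\,\Phi(P_t,R,r)\le\mathbb E[U_{i_t}(p_t)+r\cdot p_t].$$
Summing (3.3) over $t$ and $v$, and using $p_{L+1}\ge0=p_1$, gives
$$\sum_tr\cdot p_t\le\sum_t\Big\{\alpha_0p_t(D_t^0)+\alpha_1p_t(D_t^1)+\frac\gamma\delta b_t^0(V)\Big\}.$$
Average the first inequality over $t$ and substitute the second. The claim follows from $U_{i_t}(p_t)+p_t(D_t^0)=f_{i_t}(D_t^0)$, Lemma 2.2 (i), and $k\gamma\le\delta^2$. □

We next compare the sample counts with the demand of the unread bidders. Put
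$$\mu^\sigma(v,\theta)=\sum_{t=1}^L\Pr[b_t^\sigma(v)>\theta\mid\mathcal F_{t-1}],\qquad Y^\sigma=\sum_v\int_0^\infty(\mu^\sigma(v,\theta)-c^\sigma(v))_+\,d\theta.$$
By Lemma 2.2,
$$\mathbb E\sum_v\int_0^\infty\mu^\sigma(v,\theta)\,d\theta=\mathbb E\sum_tb_t^\sigma(V)\le kLw.\tag{4.1}$$

**Lemma 4.2.** $\mathbb EY^\sigma\le\delta^4Lw$ *for $\sigma=0,1$.*

*Proof.* Since $\nu^\sigma(v,\theta)$ is nonincreasing in $\theta$,
$$(\mu^\sigma-c^\sigma)_+\le(\mu^\sigma-(1+\delta)\nu^\sigma-s)_++(1+\delta)\,\nu^\sigma\,\mathbf 1[\theta<\gamma b^*(v)].$$
By Lemma 2.4 and (3.2), the first term has expectation at most $\gamma\,\mathbb E\mu^\sigma$ for each fixed $(v,\theta)$. By (4.1), its total contribution is at most $k\gamma Lw$.

By (3.5), the integral of the second term is at most
$$256(1+\delta)(2C+7s+2/\delta)\,\gamma b^*(v)\le800\,C\gamma b^*(v).$$
Since $\sum_vb^*(v)\le\sum_tb_t^0(V)$, we obtain
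$$\mathbb EY^\sigma\le(1+800C)k\gamma Lw\le(\delta^8+1600\delta^5)Lw\le\delta^4Lw.\qquad\square$$

### 4.2. Reserve prices and closed items

Given $\mathcal F_L$, let $\pi(v,\theta)$ be the probability that a uniform member of $P_{L+1}$ has a ticket bid above $\theta$ on $v$. Since $P_{L+1}\subseteq P_t$, (3.4) gives $L\pi\le(1+\delta)\mu^1$. For the same reason, the ticket bid $b$ of any buyer in Step 3 satisfies

$$\Pr[b(v)>\theta\mid\text{history before her turn}]\le(1+\delta)\pi(v,\theta)\le\frac{2\mu^1(v,\theta)}L.\tag{4.2}$$

We say that the call *fails at $v$* if $L\pi(v,q(v))>\ell(v)+s$. This event is determined at the end of Step 2.

**Lemma 4.3.** *Conditional on $\mathcal F_L$, the following hold for every item $v$.*

(i) *If $\mu^1(v,\theta)\le(1+\delta)c^1(v)$, then $\Pr[q(v)>\theta]\le\gamma$.*

(ii) *The call fails at $v$ with probability at most $\gamma$.*

(iii) *If it does not fail at $v$, each buyer in Step 3 buys $v$ with probability at most $\omega(v)$, given the history before her turn.*

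*Proof.* We omit $v$. Let $Z(\theta)$ count the ticket bids above $\theta$ in Step 2. Then $q>\theta$ if and only if $Z(\theta)\ge\ell$.

The bidders are sampled without replacement and the tickets are independent. By Maclaurin's inequality, the moment generating function of $Z(\theta)$ is at most that of a binomial variable with $L$ trials and mean $L\pi(\theta)$. Hence the Chernoff bounds apply. If the mean is at most $\ell-s$, then $\Pr[Z(\theta)\ge\ell]$ is at most
$$\exp\Big(-\frac{s^2}{2(\ell+s)}\Big)\le\exp\Big(-\frac\Lambda{6\delta}\Big)\le\gamma.$$
If the mean is at least $\ell+s$, the same bound holds for $\Pr[Z(\theta)<\ell]$.

In (i), the mean is at most $(1+\delta)^2c^1\le c^1+9s\le\ell-s$, as required.

For (ii), consider the finitely many possible values of a ticket bid. Let $\theta^*$ be the largest with $L\pi(\theta^*)>\ell+s$; if there is none, the call cannot fail. Failure implies $q\le\theta^*$, that is, $Z(\theta^*)<\ell$.

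For (iii), Lemma 2.2 (i) and (ii) show that a buyer buys $v$ only if her ticket bid on $v$ exceeds $q$. By (4.2), this has probability at most $(1+\delta)(\ell+s)/L\le\omega$. □

**Lemma 4.4.** *Conditional on $\mathcal F_L$, each $v\in R$ is closed at some moment of the call with probability at most $3\delta^3/k$.*

*Proof.* By Lemma 4.3 (ii), the probability that this call or a descendant fails at $v$ is at most $\sum_{l\ge0}16^l256^{-l}\gamma\le2\gamma$. Stop the process at the first such failure. Until then, the conditional probability that a buyer buys $v$ is at most her allowance.

If $\Delta_j=0$, the item can be closed only after a sale. By Lemma 3.2, the expected number of sales before stopping is at most $2h_j\le2\delta^3/k$.

Suppose that $\Delta_j>0$. For an allowance $\omega$, we have
$$1+\delta_0\omega\le e^{\delta_0\omega}\le(1+\delta_0)^{(1+\delta_0)\omega}.$$
Hence the stopped process $(1+\delta_0)^{\text{overdraft}}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, the overdraft ever exceeds $\Delta_j$ before stopping with probability at most $(1+\delta_0)^{-\Delta_j}\le\delta^3/k$.

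In both cases, adding $2\gamma$ gives the claim. □

### 4.3. Buyers and recursive calls

The next lemma is the reason for the random multiplier $\lambda$. At a fixed price vector, a small loss of surplus may destroy a bidder's entire demand. On average over $\lambda$, the damage is small.

**Lemma 4.5.** *The expected utility of the bundle received by each buyer in Step 3 is at least $g-24\delta w$.*

*Proof.* Let the buyer be $i$, with ticket $(t,\lambda)$, ticket bid $b$, and purchased bundle $S$. Write $p=p_t$. Let $Z$ be the set of closed items at her turn, and put
$$\xi=b(Z)+\sum_v\min\{b(v),q(v)\}.$$

We first bound $\mathbb E\xi$. By (4.2), Lemma 4.4, and (4.1), we have $\mathbb E\,b(Z)\le6\delta^3w$. Again by (4.2),
$$\mathbb E[\min\{b(v),q(v)\}\mid\mathcal F_L]\le\frac2L\int_0^\infty\mu^1(v,\theta)\Pr[q(v)>\theta\mid\mathcal F_L]\,d\theta.$$
Where $\mu^1\le(1+\delta)c^1$, the integrand is at most $\gamma\mu^1$ by Lemma 4.3 (i). Elsewhere it is at most $\mu^1\le(2/\delta)(\mu^1-c^1)_+$. Thus (4.1) and Lemma 4.2 give
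$$\mathbb E\xi\le(6\delta^3+2k\gamma+4\delta^3)w\le11\delta^3w.\tag{4.3}$$

The offered prices lie between $\lambda p$ and $\lambda p+q$. Lemma 2.2 (iii), applied to $D_i(\lambda p)$ with $u=q$, shows that her surplus is at least $U_i(\lambda p)-\xi$. Therefore
$$f_i(S)-\lambda p(S)\ge U_i(\lambda p)-\xi.\tag{4.4}$$
Put $\lambda^+=\lambda+\delta^2$. By the definition of the surplus,
$$f_i(S)-\lambda^+p(S)\le U_i(\lambda^+p)\le U_i(\lambda p)-\delta^2p(D_i(\lambda^+p)).$$
Subtracting this from (4.4) gives $p(S)\ge p(D_i(\lambda^+p))-\xi/\delta^2$. Substituting back into (4.4), we obtain
$$f_i(S)\ge U_i(\lambda p)+p(D_i(\lambda^+p))-2\xi/\delta^2.$$

Since $\lambda\le1+\delta$, we have $U_i(\lambda p)\ge U_i(p)-\delta f_i(D_i(p))$. The average of $p(D_i(\lambda p))-p(D_i(\lambda^+p))$ over $\lambda\in I$ telescopes, and is at most $\delta p(D_i(p))\le\delta f_i(D_i(p))$.

Finally, given $t$ and $\mathcal F_{t-1}$, the buyer is uniform in $P_t$. So $(i,p,\lambda)$ has the same distribution as $(i_t,p_t,\lambda_t)$ with $t$ uniform. Taking expectations yields
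$$\mathbb Ef_i(S)\ge g-2\delta w-2\,\mathbb E\xi/\delta^2,$$
and (4.3) completes the proof. □

In each of the sixteen recursive calls, the vector computed in Step 0 is
$$r'=x'C_{j+1}/L_{j+1}=c^0/L.$$
We use the same formula to define $r'$ when $j+1=J$.

**Lemma 4.6.** *Let $P'$ and $R'$ be the sets of unread bidders and open items at the start of any of the sixteen recursive calls. Then $\mathbb E\,\Phi(P',R',r')\ge(1-4\delta)w$.*

*Proof.* Put
$$Q=\frac1L\sum_{t=1}^L\frac1{|P_t|}\sum_{i\in P_{L+1}}f_i(D_i(p_t)).$$
Given $\mathcal F_{t-1}$, each member of $P_t$ remains in $P_{L+1}$ with probability at least $1-\delta$. Hence $\mathbb EQ\ge(1-\delta)w$.

Let $u\ge0$ be arbitrary. By Lemma 2.2 (iii),
$$U_i(u)\ge f_i(D_i(p_t))-\sum_v\min\{b_i(p_t)(v),u(v)\}.$$
Multiply by $1/(L|P_t|)$ and sum over $t$ and $i\in P_{L+1}$. Using $U_i(u)\ge0$ on the left, and extending the subtracted sum to $i\in P_t$ on the right, we get
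$$\frac1{|P_{L+1}|}\sum_{i\in P_{L+1}}U_i(u)\ge Q-\frac1L\sum_v\int_0^{u(v)}\mu^0(v,\theta)\,d\theta\ge Q-r'\cdot u-\frac{Y^0}L.$$
By (2.2), $\Phi(P_{L+1},R,r')\ge Q-Y^0/L$. Its expectation is therefore at least $(1-2\delta)w$ by Lemma 4.2.

Conditional on $\mathcal F_L$, the pair $(P',R')$ satisfies the assumptions of Lemma 2.3, by (3.4) and Lemma 4.4. This costs one more factor $1-2\delta$. □

### 4.4. Summation over the recursion

Define the *potential* of a call of depth $j\le J$ as
$$\Psi=H_j\,\Phi(P,R,xC_j/L_j),$$
where $P$ is the set of bidders unread at its start. For $j<J$, let $\Psi'$ be the sum of the potentials of its sixteen recursive calls, and let $W$ be the welfare obtained in its Step 3.

Since $16H_{j+1}=\alpha_0H_j$, Lemmas 4.6 and 4.5 give
$$\mathbb E\Psi'\ge(1-4\delta)\alpha_0Hw,\qquad\mathbb EW\ge\alpha_1Hg-24\delta Hw.$$
By Lemma 4.1,
$$(1-2\delta)\Psi\le(1+6400\delta)\alpha_0Hw+\mathbb EW.$$
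Consequently, given the history before the call,
$$(1-6500\delta_j)\Psi\le\mathbb E[\Psi'+W].\tag{4.5}$$

**Theorem 4.7.** *Assume (3.1). Let $0<\beta\le1$ satisfy $\beta B/N\le C_0/L_0$. The expected welfare of a run is at least*
$$\frac{H_0}N\{(1-13000\delta_0)\beta-\delta_0\}\,\mathrm{OPT}.$$

*Proof.* Let $A_j$ be the expected total potential of the calls of depth $j$. Sum (4.5) over these calls and iterate over $j$. Since $\sum_j\delta_j\le2\delta_0$, the expected welfare is at least $(1-13000\delta_0)A_0-A_J$.

Giving every bidder her optimal bundle with probability $\beta$ is a plan for the initial call. Hence $A_0\ge\beta(H_0/N)\mathrm{OPT}$.

At depth $J$, at least $N/2$ bidders are unread, and $\sum_if_i(V)\le m\cdot\mathrm{OPT}$. Hence
$$A_J\le16^JH_J\,\frac{2m}N\,\mathrm{OPT}\le\delta_0\frac{H_0}N\,\mathrm{OPT}.\qquad\square$$

## 5. Results for Supermodular Utility Functions

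In both applications, we prescribe $L_0/N$ and $H_0/N$ as rational numbers with polynomially bounded numerators and denominators. The quantities $1/\delta_0$ and $2^J$ are also polynomially bounded. Thus a polynomially bounded $N\ge m$ can be chosen to satisfy the first two conditions of (3.1).

### 5.1. One copy of each item

Let $B=1$. We perform one run with
$$\delta_0=2^{-15},\qquad L_0=\frac{\delta_0N}{16},\qquad H_0=\frac{\delta_0^6L_0}{k\Lambda}.$$
The last condition of (3.1) holds. We have $h_0=\delta_0^3/k$, so every $\Delta_j$ is zero. The bound (3.7) is then smaller than 2, and no item is sold twice.

Theorem 4.7 applies with $\beta=1$. Here $H_0/N=2^{-109}/(k\Lambda)$ and $1-13001\delta_0\ge1/2$. This proves the first main result.

**Theorem 5.1.** *Let $B=1$, and let the utility functions be monotone, supermodular, and $k$-self-bounding, given by value oracles. There is a universally truthful polynomial-time posted-price mechanism with ratio at least*
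$$\frac{2^{-110}}{k\lceil\log_2 2k\rceil}.$$
*It works online for bidders arriving in uniformly random order, if $k$ and $m$ are known. In particular, its ratio is an absolute constant for monotone supermodular quadratic utility functions.*

If a partition of $V$ is required, as in [19], the last real bidder can be given all unsold items for free in place of her usual role. This preserves truthfulness and does not decrease the welfare.

By the hardness result of [17], the dependence on $k$ is optimal up to a factor $O(\log 2k)$ unless NP $\subseteq$ BPP, even among algorithms that ignore incentives. We do not know whether this last factor can be removed.

### 5.2. A constant number of copies

Let $0<\varepsilon<1$ and $B\ge c\,\varepsilon^{-5}\log^2 2k$, where $c$ is a sufficiently large absolute constant. If $B\ge m$, every bidder can be given $V$ for free, so we assume $B<m$.

Let $\delta_0$ be the largest power of $1/2$ not exceeding $2^{-15}\varepsilon$, and put
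$$\beta=1-55\delta_0,\qquad L_0=\frac{C_0N}{\beta B},\qquad H_0=\frac{\delta_0N}4,\qquad T=\frac{4(1-\delta_0)}{\delta_0}.$$
We perform $T$ separate runs on consecutive blocks of the random order. Each run starts with the item set $V$ and ignores the other runs.

The assumption on $B$ gives $\beta B\ge16\Lambda/\delta_0^5$, and hence $4L_0\le\delta_0H_0$. So the last condition of (3.1) holds, and the runs read at most $T(1+\delta_0)H_0\le N$ bidders in total.

We next check the supply. We have $h_0=\delta_0\beta B/4$, and $\Delta_j>0$ only if $2^j<kh_0/\delta_0^3$. Therefore
$$\sum_j\Delta_j=O\big(\delta_0^{-1}\log^2(kB/\delta_0)\big).$$
By (3.7), the number of copies of an item sold in all runs together is at most
$$(1+54\delta_0)\beta B+O\big(\delta_0^{-2}\log^2(kB/\delta_0)\big).$$
The first term is at most $(1-\delta_0)B$. The second is at most $\delta_0B$ when $c$ is large enough. Thus the allocation is always feasible.

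Each block is a uniformly random sequence of distinct bidders, so all runs have the same distribution. Since $TH_0/N=1-\delta_0$, Theorem 4.7 shows that the expected welfare is at least
$$(1-\delta_0)\{(1-13000\delta_0)(1-55\delta_0)-\delta_0\}\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$
Each bidder takes part in at most one run, so universal truthfulness is preserved. This proves the second main result.

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let the utility functions be monotone, supermodular, and $k$-self-bounding, given by value oracles. Let $0<\varepsilon<1$, and suppose that each item has $B\ge c\,\varepsilon^{-5}\log^2 2k$ copies, of which each bidder wants at most one. Then there is a universally truthful polynomial-time posted-price mechanism with ratio $1-\varepsilon$. It works online for bidders arriving in uniformly random order, if $k$ and $m$ are known.*

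Both theorems depend on Lemma 2.2 (ii), by which a bidder who loses one item never switches to another. They therefore do not cover quadratic utility functions that mix substitutes with complements.
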